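# FedFLAT: Group Fairness from a Single Convex Loss, with an Optimal Surrogate-Fairness Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) is designed to minimize an average of per-record losses. Global and local group fairness are constraints, and surrogate losses for them are widely held to leave an unavoidable gap. Methods with guarantees therefore play a min-max game or add a second calibration stage. This leaves two questions: (i) *Can minimizing one per-record loss approach the Bayes-optimal fair classifier?* (ii) *How small can the surrogate-fairness gap be?* We answer both. We construct a jointly convex loss, FedFLAT, for multi-class problems with linear global and local constraints. For fixed tolerances and $N$ equally weighted clients, any model whose excess loss is at most a constant times $\epsilon^4/N$ meets every constraint and the optimal accuracy to within $\epsilon$. No per-record loss, convex or not, improves this order. We further show that losses for ensembles of base classifiers can require exponentially greater precision, and that for deterministic classifiers no precision suffices. The lower bounds follow from an exact characterization of the best possible surrogate by a martingale game.

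## 1 Introduction

FL algorithms such as FedAvg [3] minimize a *decomposable* objective, that is, an average of losses over individual records. Most guarantees for client sampling, compression and private training are stated as bounds on the excess value of such an objective. A requirement that can be expressed by a decomposable loss inherits those guarantees.

Group fairness in FL is imposed on the pooled population (*global fairness*) and within each client (*local fairness*) [4, 5]. Zhang et al. [1] characterize the Bayes-optimal multi-class classifier under both requirements. They identify non-decomposability and non-differentiability as the central obstacles, and, following [6, 7], regard the surrogate-fairness gap as inevitable. Their FedFACT framework offers two ways around it. One is a game between models and multipliers, whose guarantee assumes approximate best responses and concerns an ensemble. The other recalibrates a previously trained model.

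Two basic questions remain. (i) *Is the game or the second stage necessary?* The counterexamples in [6, 7] concern particular relaxations, and do not exclude a better loss. (ii) *What is the true size of the gap?* A general answer must cover every parameterization, loss and decoding rule.

We measure the gap by the **calibration margin**: the excess loss that can be tolerated while still guaranteeing fairness and optimal accuracy to within $\epsilon$. Without constraints, the 0–1 loss has margin $\epsilon$. With constraints, the answer depends sharply on what the method outputs.

**Table 1.** Best worst-case margin over all normalized decomposable objectives.

| Output | Margin | Result |
|---|---|---|
| Arbitrary randomized classifier | $\Theta(\epsilon^4/N)$, attained by a convex loss | Theorems 3 and 5 |
| Ensemble over $n$ base classifiers | $1/n$ up to polylogarithmic factors, already for $\epsilon=1/\mathrm{polylog}(n)$ | Theorem 6 |
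| Deterministic classifier | $0$ | Proposition 7 |

The contributions are the following.

- We give, to our knowledge, the first jointly convex decomposable loss whose near-minimizers meet prescribed global and local fairness levels at near-optimal accuracy. It needs no best-response oracle, ensemble or continuity assumption.
- We prove that its margin is optimal in $\epsilon$ and $N$, and establish the other two rows of Table 1.
- We show that on finite domains the best margin equals the reciprocal of the number of repairs a classifier needs when the data distribution follows a martingale.

## 2 Related Work

**Group Fairness in Machine Learning.** Reductions solve constrained classification as a game and return mixtures [9, 10, 11]. Rezaei et al. [13] obtain a fair log-loss predictor from a saddle-point problem. Post-processing estimates a posterior and then solves a dual problem [12]. OptFair [2] develops both routes for multi-class tasks, and we use its entropy-smoothed form of the optimal classifier. Lohaus et al. [6] show that common relaxations can yield unfair models, and Yao et al. [7] analyze the difference between a disparity and its relaxation. Song et al. [8] prove calibration inequalities for binary fairness-regularized risks with a *fixed* trade-off coefficient. Meeting a prescribed fairness level is a different problem, because the right coefficient depends on the unknown distribution.

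**Group Fairness in Federated Learning.** The trade-off between local and global fairness is studied in [4, 5]. We take the problem formulation and the Lagrangian cost matrices from [1]. Zeng et al. [14] prove limits on combining local fair training with FedAvg. Our bounds apply to arbitrary local objectives (Section 4.4).

**Surrogate Losses and Elicitation.** Our margin is a calibration function in the sense of [15]. For unconstrained prediction, its size is studied in [16, 17]. Several of our tools come from elsewhere:

- Adding auxiliary parameters to make a quantity elicitable is the idea of joint elicitation [18].
- Our loss is of Fenchel–Young type [19], with a regularizer that depends on the multipliers.
- Local optimality of a proper loss implies calibration-type conditions [20], which suffice for constrained post-processing [21].
- Theorem 1 combines Savage's representation of scoring rules [22] with the martingale duality method of Burkholder and Pisier [23, 24].

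## 3 Preliminary

**Notation.** We write $\Delta_m$ for the probability simplex, $e_i$ for a basis vector and $H$ for Shannon entropy. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

**Group fairness in FL.** A record $(X,A,Y,K)$ consists of features, a sensitive attribute, a label in $[m]$ with $m\ge2$, and a client in $[N]$. Put $Z=(A,Y)$, with values in a finite set $\mathcal Z$. Let $p_k=\mathbb P(K=k)$ and $p_{\min}=\min_kp_k$, and let $\mathbb E_k$ denote expectation given $K=k$. A classifier is $\mathbf h=(h_1,\dots,h_N)$ with $h_k:\mathcal X\to\Delta_m$. The attribute-aware setting is the case where $X$ contains $A$.

**Fairness and performance metrics.** Let $\mathbf J_{(a,y),j}=\mathbb I[y=j]$. The risk and the confusion-matrix disparities of [1] can be written as

$$1-\mathcal R(\mathbf h)=\sum_kp_k\,\mathbb E_k[e_Z^\top\mathbf Jh_k(X)],$$

$$\mathscr D^g_u(\mathbf h)=\sum_kp_k\,\mathbb E_k[e_Z^\top\mathbf G^k_uh_k(X)]\quad(u\in\mathcal U_g),\qquad \mathscr D^k_u(\mathbf h)=\mathbb E_k[e_Z^\top\mathbf G^k_uh_k(X)]\quad(u\in\mathcal U_k).$$

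The matrices $\mathbf G^k_u$ depend only on the law of $(A,Y,K)$. We treat this law as known, and let $\mathcal P$ be the set of all record distributions that have it. For a family $\mathcal F$ of classifiers, the problem is

$$\mathcal R^*=\inf_{\mathbf h\in\mathcal F}\mathcal R(\mathbf h)\quad\text{s.t.}\quad|\mathscr D^g(\mathbf h)|\le\xi^g,\quad|\mathscr D^k(\mathbf h)|\le\xi^k,\ k\in[N].\tag{1}$$

Unless stated otherwise, $\mathcal F$ contains all randomized classifiers. An **$\epsilon$-solution** is a member of $\mathcal F$ that has risk at most $\mathcal R^*+\epsilon$ and violates no constraint by more than $\epsilon$.

**Assumption 1.** For some $\kappa\ge1$ and $\xi\in(0,1]$, all $\|\mathbf G^k_u\|_\infty\le\kappa$ and all tolerances are at least $\xi$. The uniform classifier $\mathbf h^{\rm unif}$ has zero disparities.

Demographic parity (DP), equal opportunity and equalized odds with positive tolerances satisfy this assumption (Appendix A).

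**Definition 1 (Decomposable objective).** A decomposable objective consists of any parameter set $\Theta$, a loss $\ell(\theta;x,z,k)$ and a link $\psi:\Theta\to\mathcal F$, such that $L_P(\theta)=\mathbb E_P\ell$ is well defined in $(-\infty,\infty]$. It is *normalized* if $L_P^*=\inf_\theta L_P(\theta)$ lies in $[0,1]$ for all $P\in\mathcal P$.

**Definition 2 (Calibration margin).** The objective has margin $r$ at level $\epsilon$ if, for all $P\in\mathcal P$ and $\theta\in\Theta$,

$$L_P(\theta)-L_P^*<r\quad\Longrightarrow\quad\psi(\theta)\text{ is an }\epsilon\text{-solution for }P.$$

Let $r^*(\epsilon)$ be the supremum of the margins of normalized objectives.

Normalization prevents a margin from being inflated by rescaling. The objective may depend on $\epsilon$, and $\theta$ may contain personalized models and infinitely many auxiliary parameters.

## 4 Methodology

### 4.1 The Optimal Calibration Margin

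A *martingale tree* is a finite rooted tree with transition probabilities and with nodes labelled by members of $\mathcal P$, such that each internal label is the mean of its children's labels. A *policy* assigns to every finite sequence $(P_0,\dots,P_t)$ an $\epsilon$-solution for $P_t$. As we walk down the tree, a *repair* occurs whenever the classifier chosen at a node is not an $\epsilon$-solution at the next node. Define

$$W(P)=\inf_{\text{policies}}\ \sup_{\text{trees rooted at }P}\mathbb E[\text{number of repairs}],\qquad U(\epsilon)=\sup_{P\in\mathcal P}W(P).$$

**Theorem 1.** *For every family $\mathcal F$ for which (1) is always feasible, $r^*(\epsilon)\le1/U(\epsilon)$. Equality holds if $\mathcal X$ is finite.*

The proof is in Appendix B.1. The optimal value $L_P^*$ is concave in $P$, so it decreases on average along a martingale. Each repair uses up at least $r$ of its range.

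### 4.2 In-processing via a Single Convex Loss

The parameters are bounded logit functions $v_k:\mathcal X\to\mathbb R^{\mathcal Z}$ and multipliers $\omega=(\lambda,\mu_1,\dots,\mu_N)$ in

$$\Omega=\{\|\lambda\|_1\le3/\xi,\ \ \|\mu_k\|_1\le7\kappa/\xi^2\text{ for all }k\}.$$

Define

$$\mathbf M_k^\omega=\mathbf J-\sum_{u\in\mathcal U_g}\lambda_u\mathbf G_u^k-\sum_{u\in\mathcal U_k}\mu_{k,u}\mathbf G_u^k,\qquad\rho_k(\omega)=\xi^g\|\lambda\|_1+\xi^k\|\mu_k\|_1.$$

Then $\|\mathbf M_k^\omega\|_\infty\le B:=11\kappa^2/\xi^2$. Fix a temperature $\tau\in(0,1]$ and set $\beta=\tau/(4B^2)$. The **Fed**erated **F**air **L**oss with **A**djusted logi**T**s is

$$\ell(v,\omega;x,z,k)=\Phi\big(v_k(x),\mathbf M_k^\omega\big)-v_k(x)_z+\beta\rho_k(\omega),\tag{2}$$

$$\Phi(v,\mathbf M)=\max_{h\in\Delta_m}\Big\{\log\sum_{z'\in\mathcal Z}\exp\big((v+\beta\mathbf Mh)_{z'}\big)+\beta\tau H(h)\Big\}.$$

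The classifier $h_k(x)$ is the maximizer in $\Phi$. Both $v$ and $\omega$ are *minimized*. The inner maximum involves a single input and is easy to evaluate.

**Proposition 2.** *The loss (2) is jointly convex in $(v,\omega)$. For $\|\mathbf M\|_\infty\le B$, the maximizer in $\Phi$ is the unique solution of*

$$q=\operatorname{softmax}(v+\beta\mathbf Mh),\qquad h=\operatorname{softmax}(\mathbf M^\top q/\tau),\tag{3}$$

*and iterating (3) contracts $\ell_1$ distances by a factor $1/4$. For all perturbations $g,\mathbf E$,*

$$\Phi(v+g,\mathbf M+\mathbf E)\le\Phi(v,\mathbf M)+q^\top g+\beta q^\top\mathbf Eh+\big(\|g\|_\infty+\|\mathbf E\|_\infty/B\big)^2.\tag{4}$$

The proof is in Appendix B.2. The gradient in the logits is $q-e_z$, as for cross-entropy, so training drives $q$ to the true posterior for every value of the multipliers. What remains to be minimized is then $\beta$ times the smoothed dual of (1). The next theorem makes this quantitative, assuming only optimality against a few explicit updates.

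**Theorem 3.** *Let Assumption 1 hold and let $P\in\mathcal P$. Let $(v,\omega)$ have classifier $\mathbf h$, and let $\mathbf h^\circ$ be any feasible classifier. Suppose that:*

*(a) no change of $\omega$ within $\Omega$ lowers $L_P$ by more than $r_1$;*

*(b) no update $v_k\mapsto v_k+t\mathbf M_k^{\omega'}h_k'$, applied at one client or at all clients, lowers $L_P$ by more than $r_2$, where $t\in\mathbb R$, $\omega'\in\Omega$ and $\mathbf h'\in\{\mathbf h,\mathbf h^\circ,\mathbf h^{\rm unif}\}$.*

*Put $\delta=16B^2\sqrt{r_1}/\tau+4B\sqrt{r_2}$. If $\tau\log m+2\delta/\sqrt{p_{\min}}\le1$, then*

$$|\mathscr D^g(\mathbf h)|\le\xi^g+\delta,\qquad|\mathscr D^k(\mathbf h)|\le\xi^k+\frac{\delta}{\sqrt{p_k}},\qquad\mathcal R(\mathbf h)\le\mathcal R(\mathbf h^\circ)+\tau\log m+2\delta.$$

*In particular, for $\epsilon\le1/2$ and $\tau=\epsilon/(2\log m)$, the loss (2) has, after normalization, margin*

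$$\frac{p_{\min}\,\epsilon^4}{(160B^2\log m)^2\,(1+\log|\mathcal Z|)}.\tag{5}$$

The proof is in Appendix B.3. The bounds concern the true disparities, and the violations vanish with the excess loss even at a fixed temperature.

For a linear model $v_k(x)=\mathbf W\phi(x,k)$, with bounded features and $\mathbf W$ in a compact convex set $\mathcal W$, training is ordinary stochastic convex optimization.

> **Algorithm 1: FedFLAT.** For $t=1,\dots,T$:
>
> **Each client $k$** draws a fresh record and solves (3). It computes the subgradient of (2), whose blocks are $(q-e_z)\phi^\top$ for $\mathbf W$, $\beta(\xi^g\operatorname{sign}\lambda_u-q^\top\mathbf G_u^kh)$ for $\lambda_u$, and $\beta(\xi^k\operatorname{sign}\mu_{k,u}-q^\top\mathbf G_u^kh)$ for $\mu_{k,u}$. It takes a projected descent step on $\mu_k$, weighted by $p_k$, and sends the other blocks.
>
> **The server** takes a projected descent step on $(\mathbf W,\lambda)$ with the $p_k$-weighted average.
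>
> **Return** the single model given by the averaged parameters.

**Corollary 4.** *Let $\Delta=\min_{\mathbf W\in\mathcal W}\mathbb E\,\mathrm{KL}\big(\mathbb P(Z\mid X,K)\,\|\,\operatorname{softmax}(\mathbf W\phi)\big)$. If $(\mathbf W,\omega)$ is within $s$ of the minimum of $L_P$ on $\mathcal W\times\Omega$, then (a) and (b) hold for every feasible $\mathbf h^\circ$, with*

$$\delta\le20B^2\sqrt s/\tau+6B\sqrt\Delta+\tau.$$

*With a suitable step size, Algorithm 1 achieves $\mathbb Es=O(T^{-1/2})$.*

The proof is in Appendix B.4. The best-response errors assumed in [1, 2] are thus replaced by one ordinary approximation error.

### 4.3 The Size of the Surrogate-Fairness Gap

The fourth power in (5) is not a cost of convexity or smoothing. Every decomposable objective pays it.

**Theorem 5.** *Consider binary classification on an infinite feature space, with $N$ equally weighted clients and two equally likely groups at each client. Let the groups' base rates be $1/2$ and $1/8$, and impose global and local DP with tolerance $1/16$. There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $0<\epsilon\le1/4800$,*

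$$c\,\epsilon^4/N\le r^*(\epsilon)\le C\,\epsilon^4/N.$$

The proof is in Appendix B.5. It makes two nearly indistinguishable types of individuals drift in frequency. An accurate classifier must treat them differently, so each drift step threatens fairness. After order $\epsilon^{-2}$ steps one type takes over and splits again. This can happen order $\epsilon^{-2}$ times at each client.

In-processing reductions return a mixture over a base class $\mathcal H$. If a decomposable objective must return such a mixture, its margin can be exponentially smaller.

**Theorem 6.** *For every integer $L\ge2$, there are $N=O(L^5)$ and a class $\mathcal H$ of decision stumps and constants on a Boolean cube, with $2^L\le|\mathcal H|=O(L2^L)$, for which the following holds. Let $\mathcal F=\operatorname{conv}(\mathcal H)$, and let $\epsilon$ and all DP tolerances equal $1/(840L^2)$. Consider either (i) one client with $2N$ groups, or (ii) $N$ clients with two groups and one shared classifier, with $(A,Y,K)$ uniform. Then*

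$$\frac{\epsilon^2}{64N|\mathcal H|}\le r^*(\epsilon)\le2^{1-L}.$$

The proof is in Appendix B.6. The left side is achieved by tabulating the statistics of every base classifier, and no loss does substantially better. On problem (i), FedFLAT competes with all these mixtures at margin $1/\mathrm{poly}(L)$.

**Proposition 7.** *In the setting of Theorem 5, take $N=1$ and $\mathcal X=\mathbb R$, and let $\mathcal F$ be all deterministic classifiers. Then $r^*(\epsilon)=0$ for $\epsilon<1/40$.*

The proof, in Appendix B.7, uses only distributions that have a deterministic Bayes-optimal fair classifier.

### 4.4 Discussion

**In- versus post-processing.** FedFLAT learns a posterior and a set of multipliers, as post-processing does, but within one convex objective. Theorem 6 shows that its freedom to leave the base class is essential. For ensembles, the game used in [1, 9] cannot in general be replaced by a loss whose margin is inverse polynomial in $\log|\mathcal H|$, $1/\epsilon$ and the number of constraints.

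**Local regularizers.** Suppose that only global fairness is required, and that a shared model minimizes $\sum_kp_kF(\theta;P_k)$. Here $F$ is any fixed functional of a client's distribution, such as a loss plus a local fairness penalty. When every client's distribution is a point mass, this is a decomposable objective for the pooled distribution. The trees used for Theorem 5 with $N=1$, and for Theorem 6(i), contain only finitely supported distributions, each of which arises from such a federation. Both upper bounds on the margin therefore apply to these objectives, in the worst case over federations.

## 5 Conclusion

Bayes-optimal global and local fairness can be approached by minimizing one convex per-record loss. The surrogate-fairness gap is a fourth root of the excess loss, and this order is optimal. It becomes exponentially worse for ensembles and cannot be controlled for deterministic classifiers.

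## A Fairness Criteria

For global DP of group $a'$ and prediction $j'$, take

$$\mathbf G_{(a,y),j}=\mathbb I[j=j']\Big(\frac{\mathbb I[a=a']}{\mathbb P(A=a')}-1\Big).$$

For global equalized odds at true label $y'$, take

$$\mathbf G_{(a,y),j}=\mathbb I[j=j',\,y=y']\Big(\frac{\mathbb I[a=a']}{\mathbb P(A=a',Y=y')}-\frac1{\mathbb P(Y=y')}\Big).$$

Equal opportunity keeps only $j'=y'$. For the local versions, condition the probabilities on $K=k$. Constant classifiers have zero disparity in every case, and $\kappa$ may be taken as the largest reciprocal probability that occurs.

## B Proofs for Section 4

### B.1 Proof of Theorem 1

**From a loss to a policy.** Take a normalized objective with margin $r>0$, and fix $\zeta>0$. At time $t$, choose $\theta_t$ with excess loss below $\min(r,\zeta2^{-t-1})$ under $P_t$, and output $\psi(\theta_t)$. This is a policy.

A repair means that $\theta_t$ has excess loss at least $r$ under $P_{t+1}$. Since $L_P(\theta_t)$ is affine in $P$, conditionally on the current node,

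$$r\,\mathbb P(\text{repair})\le\mathbb E[L_{P_{t+1}}(\theta_t)-L^*_{P_{t+1}}]\le L^*_{P_t}-\mathbb EL^*_{P_{t+1}}+\zeta2^{-t-1}.$$

Summing along the tree gives $r\,\mathbb E[\text{repairs}]\le1+\zeta$. Hence $rU\le1$.

**From a policy to a loss.** Let $\mathcal X$ be finite and $U<\infty$, and fix $\zeta\in(0,1)$. For each $P$, choose a policy with at most $W(P)+\zeta$ expected repairs on every tree rooted at $P$. Let $\mathbf h_P$ be its first output, and put

$$f_P(Q)=W(Q)+\mathbb I[\mathbf h_P\text{ is not an }\epsilon\text{-solution for }Q].$$

For every finite mixture $P=\sum_i\pi_iQ_i$, we have $\sum_i\pi_if_P(Q_i)\le W(P)+\zeta$. Indeed, the continuation of the policy after $Q_i$ is itself a policy, so we can attach at $Q_i$ a tree whose expected number of repairs is at least $W(Q_i)$ minus any positive amount.

The point $P$ is in the relative interior of the polytope $\{Q\in\mathcal P:\operatorname{supp}Q\subseteq\operatorname{supp}P\}$. The concave envelope of the bounded function $f_P$ on this polytope therefore has a supergradient at $P$. This gives a function $\ell_P$ on $\operatorname{supp}P$ such that

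$$\mathbb E_Q\ell_P\ge f_P(Q)\ \text{ on the polytope},\qquad\mathbb E_P\ell_P\le W(P)+\zeta.$$

Set $\ell_P=+\infty$ elsewhere, so that the first inequality holds on all of $\mathcal P$.

Now take $\Theta=\mathcal P$, loss $\ell_P$ and link $P\mapsto\mathbf h_P$. Then $W(Q)\le L_Q^*\le W(Q)+\zeta$. Any parameter whose classifier fails at $Q$ has loss at least $W(Q)+1$. Dividing by $U+\zeta$ gives a normalized objective with margin $(1-\zeta)/(U+\zeta)$. Let $\zeta\to0$. ∎

### B.2 Proof of Proposition 2

For fixed $h$, the expression in $\Phi$ is a log-sum-exp of an affine function of $(v,\omega)$, plus a constant. A maximum of such functions is convex, and so is $\rho_k$.

By the Gibbs variational formula, $\Phi(v,\mathbf M)$ is the maximum over probability vectors $q,h$ of

$$F(q,h)=v^\top q+H(q)+\beta q^\top\mathbf Mh+\beta\tau H(h).$$

Consider a direction whose two blocks have $\ell_1$ norms $a$ and $b$. By Cauchy–Schwarz, the second derivative of $F$ in this direction is at most

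$$-a^2+2\beta Bab-\beta\tau b^2\le-\tfrac12a^2-\tfrac12\beta\tau b^2,$$

where we used $2\beta^2B^2=\beta\tau/2$. Thus the maximizer $(q,h)$ is unique, and optimality of each block gives (3). Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so the iteration contracts by $\beta B^2/\tau=1/4$.

Let $(q',h')$ be at $\ell_1$ distances $(a,b)$ from $(q,h)$. Strong concavity gives $F(q',h')\le\Phi-a^2/4-\beta\tau b^2/4$. The perturbation adds at most

$$q^\top g+\beta q^\top\mathbf Eh+(\|g\|_\infty+\beta\|\mathbf E\|_\infty)a+\beta\|\mathbf E\|_\infty b.$$

Maximizing over $a,b$ leaves the remainder $(\|g\|_\infty+\beta\|\mathbf E\|_\infty)^2+\beta\|\mathbf E\|_\infty^2/\tau$. Since $\beta\le1/(4B)$ and $\beta/\tau=1/(4B^2)$, this proves (4). Together with convexity, (4) also shows that $\nabla_v\Phi=q$ and $\nabla_{\mathbf M}\Phi=\beta qh^\top$. ∎

### B.3 Proof of Theorem 3

Let $q_k(x)$ be given by (3). Define the true and plug-in Lagrangians

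$$\mathcal L_k(\mathbf h',\omega')=\mathbb E_k[e_Z^\top\mathbf M_k^{\omega'}h'_k]+\rho_k(\omega'),\qquad\widehat{\mathcal L}_k(\mathbf h',\omega')=\mathbb E_k[q_k^\top\mathbf M_k^{\omega'}h'_k]+\rho_k(\omega').$$

For $S=[N]$ or $S=\{k\}$, let $p_S=\sum_{k\in S}p_k$ and $\delta_S=\delta/\sqrt{p_S}$. Let $\mathcal L_S$ and $\widehat{\mathcal L}_S$ be the averages over $S$ with weights $p_k/p_S$. In particular,

$$\mathcal L_{[N]}(\mathbf h',\omega)=1-\mathcal R(\mathbf h')+\xi^g\|\lambda\|_1-\lambda^\top\mathscr D^g(\mathbf h')+\sum_kp_k\big(\xi^k\|\mu_k\|_1-\mu_k^\top\mathscr D^k(\mathbf h')\big).$$

**Step 1: the two Lagrangians are close.** Apply (4) to an update from (b) on the clients in $S$. For all real $t$,

$$-r_2/p_S\le t(\widehat{\mathcal L}_S-\mathcal L_S)(\mathbf h',\omega')+t^2B^2.$$

Minimizing over $t$ gives

$$|(\widehat{\mathcal L}_S-\mathcal L_S)(\mathbf h',\omega')|\le2B\sqrt{r_2/p_S}.\tag{6}$$

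**Step 2: an approximate saddle point.** In the case $S=[N]$, let $\omega'\in\Omega$ be arbitrary. In the case $S=\{k\}$, let it differ from $\omega$ only in $\mu_k$. Move a fraction $t\in[0,1]$ of the way to $\omega'$. By (a), (4) and convexity of $\rho_k$,

$$-r_1/p_S\le\beta t\big(\widehat{\mathcal L}_S(\mathbf h,\omega')-\widehat{\mathcal L}_S(\mathbf h,\omega)\big)+4t^2.$$

Take $t=\frac12\sqrt{r_1/p_S}\le1$, or let $t\downarrow0$ if $r_1=0$. Using (6) twice,

$$\mathcal L_S(\mathbf h,\omega)\le\mathcal L_S(\mathbf h,\omega')+\delta_S.\tag{7}$$

By (3), $h_k(x)$ maximizes $q_k(x)^\top\mathbf M_k^\omega h+\tau H(h)$. Using (6) twice again, for $\mathbf h'\in\{\mathbf h^\circ,\mathbf h^{\rm unif}\}$,

$$\mathcal L_S(\mathbf h',\omega)\le\mathcal L_S(\mathbf h,\omega)+\tau\log m+\delta_S.\tag{8}$$

**Step 3: accuracy and global fairness.** Combine (7) and (8) with $S=[N]$ and $\omega'=0$:

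$$\mathcal L_{[N]}(\mathbf h',\omega)\le1-\mathcal R(\mathbf h)+\tau\log m+2\delta.$$

For $\mathbf h'=\mathbf h^\circ$, feasibility makes the left side at least $1-\mathcal R(\mathbf h^\circ)$. This proves the risk bound.

For $\mathbf h'=\mathbf h^{\rm unif}$, the left side is at least $\xi\|\lambda\|_1$, so $\|\lambda\|_1\le2/\xi$. Hence $\lambda\pm e_u$ is allowed in (7), which yields $\pm\mathscr D^g_u(\mathbf h)\le\xi^g+\delta$.

**Step 4: local fairness.** Combine (7) and (8) with $S=\{k\}$, $\mathbf h'=\mathbf h^{\rm unif}$ and $\mu_k'=0$. After cancelling $\xi^g\|\lambda\|_1$,

$$\xi\|\mu_k\|_1-\kappa\|\lambda\|_1\le1+\kappa\|\lambda\|_1+1.$$

Thus $\|\mu_k\|_1\le6\kappa/\xi^2$, and $\mu_k\pm e_u$ is allowed in (7). This yields $\pm\mathscr D_u^k(\mathbf h)\le\xi^k+\delta/\sqrt{p_k}$.

**Step 5: the margin.** Taking $q=e_z$ in $F$ shows that $\ell\ge-\beta B\ge-1/4$. At $v=0$ and $\omega=0$, we have $\ell\le\log|\mathcal Z|+1/2$. So $(\ell+1/4)/(1+\log|\mathcal Z|)$ is normalized.

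If the unnormalized excess loss is at most $r$, then (a) and (b) hold with $r_1=r_2=r$ for every $\mathbf h^\circ$, and $\delta\le20B^2\sqrt r/\tau$. For $r\le p_{\min}\epsilon^4/(160B^2\log m)^2$, this gives $\delta/\sqrt{p_{\min}}\le\epsilon/4$. Since $\tau\log m=\epsilon/2$, the classifier is an $\epsilon$-solution. ∎

### B.4 Proof of Corollary 4

Fix an input with true posterior $\pi$, and put $\sigma=\operatorname{softmax}(v)$. The function $\Psi(q)=\max_h\{q^\top\mathbf Mh+\tau H(h)\}$ is $B$-Lipschitz in $\ell_1$, and

$$\Phi(v,\mathbf M)-\pi^\top v=H(\pi)+\mathrm{KL}(\pi\|\sigma)+\max_q\{\beta\Psi(q)-\mathrm{KL}(q\|\sigma)\}.$$

Choosing $q=\pi$ shows that this is at least $H(\pi)+\beta\Psi(\pi)$, for every $v$.

Pinsker's inequality gives $\beta B\|q-\sigma\|_1\le\mathrm{KL}(q\|\sigma)+\beta^2B^2/2$, and the same holds with $\pi$ in place of $q$. So the displayed quantity exceeds the lower bound by at most $2\,\mathrm{KL}(\pi\|\sigma)+\beta^2B^2$.

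Consequently, the minimum of $L_P$ on $\mathcal W\times\Omega$ is at most $L_P^*+2\Delta+\beta^2B^2$. We may take $r_1=s$ and $r_2=s+2\Delta+\beta^2B^2$. The bound on $\delta$ follows from $4\beta B^2=\tau$.

Finally, we use the following result of [25]. For a convex objective on a convex domain of diameter $D$, with unbiased subgradients of norm at most $G$, projected descent with step $D/(G\sqrt T)$ has expected error at most $DG/\sqrt T$ at the averaged iterate. Algorithm 1 is this method, and its subgradients are bounded. ∎

### B.5 Proof of Theorem 5

The left inequality is (5). For the right one, we fix a policy and build a tree with $\Omega(N/\epsilon^4)$ expected repairs. Put

$$n=\lfloor1/(4800\epsilon)\rfloor,\qquad w=\frac1{48n}\in[100\epsilon,200\epsilon],\qquad g=12w=\frac1{4n}.$$

**Distributions.** Labels and groups are in $\{0,1\}$. Fix three points $x_0,x_1,x_2$. The state of a client consists of numbers $t,\alpha$ and disjoint finite sets $S^+,S^-$ avoiding these points. Write $\bar t=t+(2\alpha-1)w$. The client's distribution is:

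| Group | Features | Mass | Probability of $Y=1$ |
|---|---|---|---|
| 0 | uniform on $S^+$ | $\alpha/4$ | $t+w$ |
| 0 | uniform on $S^-$ | $(1-\alpha)/4$ | $t-w$ |
| 0 | $x_0$ | $1/4$ | $1-\bar t$ |
| 1 | $x_1$ | $1/16$ | $1$ |
| 1 | $x_2$ | $7/16$ | $0$ |

It has the required marginal and is affine in $\alpha$. The features determine the group, so the proof also covers attribute-aware classifiers.

**Accuracy and disparity.** For a classifier, let $s^\pm$ be its positive rates on $S^\pm$, and $b$ its positive rate at $x_0$. Let $f$ and $e$ be its positive rate and error rate in group 1, so that $|f-1/8|\le e$. Put

$$s=\alpha s^++(1-\alpha)s^-,\qquad d=s^+-s^-,\qquad c=2\bar t-1,\qquad\sigma=\alpha(1-\alpha).$$

Up to sign, the local disparity is $D=(s+b)/4-f/2$. The global disparity is the average of the local ones. A direct computation gives

$$\mathrm{Acc}=\frac34-\frac e2+\frac c4(s-b)+w\sigma d\ \le\ \frac34+c\Big(D+\frac1{16}\Big)+w\sigma d-\frac{(1-c)e+cb}2.\tag{9}$$

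We will always have $\alpha\in[1/4,3/4]$ and $c\in[1/4,3/4]$. Then the values $e=b=0$, $s=1/2$, $d=2/3$ are attainable. They give $D=1/16$ and accuracy $3/4+c/8+2w\sigma/3$.

Compare an $\epsilon$-solution with this feasible classifier, and define

$$T_k=c_k\Big(\frac1{16}+\epsilon-D_k\Big)+w\sigma_k(1-d_k).$$

Both summands are nonnegative. By (9), the average of $T_k$ is at most $2\epsilon+w/12<0.105w$. By Markov's inequality, more than $0.3N$ clients have $T_k<0.15w$. Since $\sigma_k\ge3/16$ and $c_k\ge1/4$, these clients satisfy

$$d_k>\frac15,\qquad D_k>\frac1{16}+\epsilon-0.6w.\tag{10}$$

**The tree.** Fix an integer horizon $T\ge N/(4096w^2g^2)$. Start every client as active, with $t=3/4$, $\alpha=1/2$ and $|S^\pm|=2^T$. Stop after $T$ rounds, or once at least $N/4$ clients have retired. Until then, some active client satisfies (10), and a round applies the following to it.

1. *Drift.* Replace $\alpha$ by $\alpha\pm g$ with equal probabilities.
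2. *Reset, if $\alpha\in\{1/4,3/4\}$.* With probability $\alpha$, keep $S^+$ and replace $t$ by $t+w$. Otherwise keep $S^-$ and replace $t$ by $t-w$. Split the kept set into equal halves, name them $S^+,S^-$ in uniformly random order, and set $\alpha=1/2$. Retire the client if $t\in\{5/8,7/8\}$.

The drift preserves the mean distribution by affinity in $\alpha$. So does the reset: averaging over the naming gives the old state with $\alpha=1$ or $\alpha=0$, and these occur with probabilities $\alpha$ and $1-\alpha$. The choices of $g$ and $w$ ensure that the stated boundaries are hit exactly.

An upward drift increases $D_k$ by $gd_k/4>0.6w$. By (10), this forces a repair. Each round thus causes a repair with probability at least $1/2$.

**Counting rounds.** Consider the potential

$$V=\sum_k\big[(\bar t_k-3/4)^2+3w^2(2\alpha_k-1)^2\big],$$

which starts at zero. A drift raises its expectation by $16w^2g^2$. A reset raises the expectation of the first term by $3w^2/4$ and lowers the second by the same amount. So the number of rounds $R$ satisfies $\mathbb EV_{\rm final}=16w^2g^2\,\mathbb ER$.

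Each retired client contributes $1/64$ to $V$. If at least $N/4$ clients retire with probability at least $1/2$, then $\mathbb EV_{\rm final}\ge N/512$. Otherwise $\mathbb ER\ge T/2$. In both cases $\mathbb ER\ge N/(8192w^2g^2)$. Hence $U(\epsilon)=\Omega(N/\epsilon^4)$, and Theorem 1 applies. ∎

### B.6 Proof of Theorem 6

We use the notation of case (ii). Case (i) is obtained by treating $(A,K)$ as the sensitive attribute.

**Distributions.** Let $A,Y\in\{\pm1\}$ and $K$ be independent and uniform. Given them, the features $X_j\in\{\pm1\}$ are independent, with means

$$(\alpha_jY+d_{j,K}A)/2,\qquad\alpha_j\in[-1,1],\quad d_j\in[-1,1]^N.$$

The class $\mathcal H$ consists of the stumps $x\mapsto x_j$ and the two constants, to which we assign $\alpha=0$ and $d=0$. In both cases, a mixture with weights $\pi$ has

$$\text{risk }\ \frac12-\frac14\sum_j\pi_j\alpha_j,\qquad\text{largest disparity }\ \frac14\Big\|\sum_j\pi_jd_j\Big\|_\infty.$$

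The distribution is affine in $(\alpha_j,d_j)$ for each single $j$. A mean-zero change to one stump's parameters is therefore a martingale step.

**The stumps.** Take a complete binary tree of depth $L$ with root $o$, and write $i^-$ for the parent of node $i$. Assign each node two vectors $u_i,u_i'\in\{\pm1\}^n$, such that any two of all these vectors have inner product at most $n/(36L^2)$ in absolute value. By Hoeffding's inequality and a union bound, $n=O(L^5)$ suffices. Set $N=n+1$.

Define an *entry vector* for each non-root node $i$, and an *exit vector* for each leaf $i$:

$$d_i^{\rm in}=\tfrac13\big(1/L,\ u_i-u_{i^-}\big),\qquad d_i^{\rm out}=\tfrac13\big(-1,\ u_o-u_i\big).$$

The entry vectors along a root-to-leaf path, together with that leaf's exit vector, sum to zero. There are fewer than $3\cdot2^L$ entry and exit vectors. For each, create $L+3$ stumps with that value of $d$ and with $\alpha=0$. Call a stump *good* once it has $\alpha=1$.

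**The martingale.** To *activate* a vector, move the $\alpha$ values of its stumps to $\pm1$ with equal probabilities, one at a time, until one becomes good. If none does, stop the process. The probability that this ever happens is at most $3/8$.

Traverse the binary tree depth first.

- On first entering a non-root node, activate its entry vector.
- At a leaf, also activate its exit vector.
- On finally leaving a non-root node $i$, *spoil* its good entry stump by adding $\frac13(0,\sigma_iu_i')$ to its $d$, where $\sigma_i$ is a uniform sign.

All parameters remain in $[-1,1]$. We claim that spoiling at a leaf always forces a repair.

Just before this step, the zero-sum path gives a mixture of good stumps with no disparity, so $\mathcal R^*=1/4$. Every member of $\mathcal H$ that is not good has risk at least $1/2$. The policy's mixture $\pi$ therefore puts weight at least $1-4\epsilon$ on good stumps.

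Just after the step, let $O$ be the set of the leaf's $L$ proper ancestors. Every visited node outside $O$ has been spoiled. Let $C$ be the set of those nodes whose parent is in $O$, so that $|C|\le2L$. Put

$$y=\frac2n\Big(\sum_{i\in O}u_i+\sum_{i\in C}\sigma_iu_i'\Big),\qquad\Lambda=(1,y).$$

Then $\|\Lambda\|_1\le7L$. Up to errors of at most $1/(6L)$ each, we have $y^\top u_i=2\,\mathbb I[i\in O]$ for all nodes, and $\sigma_iy^\top u_i'=2\,\mathbb I[i\in C]$ for spoiled nodes.

Every visited non-root node satisfies $\mathbb I[i\in O]-\mathbb I[i^-\in O]+\mathbb I[i\in C]=0$. Hence every good entry stump has $3\Lambda^\top d\ge1/L-3/(6L)=1/(2L)$. Every good exit stump has $3\Lambda^\top d\ge-1+2-2/(6L)\ge1/(2L)$.

So $\Lambda^\top d/(7L)\ge1/(42L^2)=20\epsilon$ for all good stumps, and this quantity is at least $-1$ for all other members of $\mathcal H$. Consequently,

$$\Big\|\sum_j\pi_jd_j\Big\|_\infty\ge20\epsilon(1-4\epsilon)-4\epsilon\ge12\epsilon.$$

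Some disparity is at least $3\epsilon$, which exceeds the tolerance by more than $\epsilon$. This proves the claim. Therefore $U(\epsilon)\ge\frac58\,2^L$, and Theorem 1 gives $r^*(\epsilon)\le2^{1-L}$.

**The matching objective.** For each member of $\mathcal H$, let $\theta$ list an estimate of its error and of its positive rate in each of the $2N$ cells $(A,K)$. On a record, sum over $\mathcal H$ the squared losses of the error estimate and of the estimate for the observed cell. Dividing by $2|\mathcal H|$ gives a normalized objective.

Excess loss below $r$ makes every estimate accurate to within $\sqrt{4N|\mathcal H|r}$. For $r=\epsilon^2/(64N|\mathcal H|)$, all risks and disparities of mixtures are then estimated to within $\epsilon/2$. Let the link minimize estimated risk over mixtures, with tolerances enlarged by $\epsilon/2$. Every feasible mixture is allowed in this program, so its output is an $\epsilon$-solution. ∎

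### B.7 Proof of Proposition 7

Use the distribution of B.5 with $w=0$ and $t=3/4$. Replace its first two rows by mass $1/4$ spread uniformly on a measurable set $S\subseteq[0,1]$ of positive measure, and place $x_0,x_1,x_2$ outside $[0,1]$. By (9), the optimal fair accuracy is $13/16$. A deterministic classifier that accepts half of $S$ attains it.

For an $\epsilon$-solution, (9) gives $e+b\le6\epsilon$ and $|D-1/16|\le2\epsilon$. Since $s=4D+2f-b$, it follows that $|s-1/2|\le20\epsilon<1/2$.

Given a deterministic $\epsilon$-solution $h$, replace $S$ by $S\cap\{h=1\}$ with probability $s$, and by $S\cap\{h=0\}$ otherwise. This is a martingale step. Afterwards $h$ has $s\in\{0,1\}$, so a repair occurs. The step can be repeated any number of times, so $U(\epsilon)=\infty$. ∎

## C Limitations

The results are theoretical, and we report no experiments. They assume that the law of $(A,Y,K)$ is known and that the constraints are linear.

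The margin (5) is optimal in $\epsilon$ and $N$, but we do not claim optimality in $\kappa$ or $\xi$. Zero tolerances can be handled by raising them to $\epsilon/2$ and working at level $\epsilon/2$, which gives a polynomial margin with a worse exponent. The radii in $\Omega$ are worst-case values, and the rate in Corollary 4 is not meant to improve on two-stage post-processing.

Finally, the lower bounds limit what an excess-loss guarantee can certify. They are not running-time or sample-size lower bounds, and they do not apply to min-max or multi-stage procedures.
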